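# Saturation of the Quadratic Inference Function and a Sharp Threshold for Model Detection in Additive Models with Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero and linear components of a longitudinal additive model can be detected by minimizing a spline-based quadratic inference function (QIF) plus two SCAD penalties. The available theory concerns local minimizers. We determine what the global minimizer selects. We assume the identity link, fixed numbers of covariates and visits, a continuous positive joint design density, and nondegenerate errors with bounded conditional fourth moments. The basis matrices other than the identity have zero diagonal, and the number $K$ of knot intervals grows with $K^2\log K=o(n)$. We show that the QIF saturates: over any fixed misspecified model with a nonparametric component, its infimum is asymptotic to a constant times $n/K$ and is approached only by diverging fits. The constant comes from the design densities and the sharp $L^2$–$L^4$ inequality for splines, and it does not depend on the response. For a smooth, correctly specified model, this gives an exact threshold for tuning parameters in the usual range. Below it, the global minimizer detects the true model. Above it, the minimizer has one diverging nonlinear component, in a covariate picked by the design, and all other components are asymptotically linear or zero. A sufficiently large fixed bound on the norm of the fit removes the threshold.

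**Keywords:** Additive Model, Model Detection, Quadratic Inference Function, SCAD Penalty, Global Minimizer

## 1. Introduction

Repeated measurements on a subject are correlated, and their joint distribution is often hard to specify. A common approach models only the mean, for instance by the additive model of [1],

$$Y_{ij}=\mu_0+\sum_{l=1}^d\alpha_l\big(X_{ij}^{(l)}\big)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}$$

The correlation is then handled by the QIF of [2]. Model detection means deciding which of the functions $\alpha_l$ are zero, which are linear and which are nonlinear.

Several penalized methods address this task. [3] selected additive components by a penalized spline QIF, and [4] treated partially linear models with a diverging number of covariates. [5] used a two-fold penalty, on each component and on its second derivative, in quantile regression. Wu and Xue [6] combined this two-fold penalty, in the SCAD form of [7], with the QIF. In [3], [4] and [6] the penalized estimator is defined by a minimization, while the theorems concern a suitable local minimizer, for tuning parameters that may tend to zero arbitrarily slowly. For penalized least squares, the passage from local to global minimizers was studied by [8].

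The QIF differs from least squares because it is bounded. This feature and the resulting robustness are discussed in [9] and [10]. The QIF is also a continuously updated moment criterion in the sense of [11], and the closest earlier work comes from that literature. [12] showed, in fixed-dimensional linear moment models, that the minimum of the population criterion is at most a measure of identification strength. The minimizer can be infinite when misspecification reaches that level. [13] characterized the global minimum algebraically for linear instrumental variables, including its value at infinity. Neither result gives a reason for concern in model (1), which has no endogenous regressor and a well-conditioned spline design.

The procedure of [6], however, combines a bounded loss and bounded penalties with a *local* basis. We ask whether a single tall B-spline can then replace the whole model. It can. To our knowledge this question has not been considered before. Under conditions (A1)–(A4) below, which are summarized in the abstract, we make three contributions:

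1) We find the exact first-order value of the infimum of the spline QIF over every fixed misspecified model with a nonparametric component. It is of order $n/K$, whatever the size of the misspecification.

2) For a smooth, correctly specified model and tuning parameters in the range allowed by [6], we find the threshold, with its constant, at which the global minimizer stops detecting the model. We also identify what it selects instead.

3) In the same setting, we show that a norm constraint gives global consistency over the whole tuning range.

Section 2 defines the criterion and states the results. Section 3 gives examples, and Section 4 concludes. Lemmas and proofs are in the Appendix.

## 2. Methodology and Asymptotic Properties

### 2.1. The Two-Fold Penalized QIF

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Here $Y\in\mathbb R^m$ and $X=(X_1,\dots,X_m)$ with $X_j\in[0,1]^d$. The integers $m$ and $d$ are fixed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_t$ for the Lebesgue $L^t$ norm on a unit cube. With $P_n$ the sample average, put $\|\xi\|^2=E|\xi|^2$ and $\|\xi\|_n^2=P_n|\xi|^2$.

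Let $\mathcal H$ be the space of square-integrable additive functions

$$b(x)=\mu+\sum_{l=1}^d b_l\big(x^{(l)}\big),\qquad \int_0^1 b_l=0.$$

Let $S$ be the space of $C^{q-1}$ splines of degree $q\ge1$ on $K$ equal subintervals of $[0,1]$. Let $\mathcal S\subset\mathcal H$ consist of the functions with all $b_l\in S$. Bold type denotes evaluation on a subject: $\mathbf b=(b(X_1),\dots,b(X_m))^T$. The same notation is used for a function of a single covariate. We write $b_l^\perp$ for $b_l$ minus its $L^2[0,1]$ projection on the linear functions.

Let $\mathbf B_i$ be the design matrix of subject $i$ in a basis of $\mathcal S$, and let $M_0=I,M_1,\dots,M_J$ be the basis matrices of the QIF. The working variance is constant. The extended score $g_i(b)$ stacks the vectors $\mathbf B_i^TM_k(Y_i-\mathbf b_i)$, $k=0,\dots,J$, and

$$Q_n(b)=nG_n^TC_n^{+}G_n,\qquad G_n=\frac1n\sum_i g_i(b),\qquad C_n=\frac1n\sum_i g_i(b)g_i(b)^T.$$

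We use the Moore–Penrose inverse, since $C_n$ is always singular for the exchangeable basis. Define the space of instruments

$$\Psi=\Big\{\sum_{k=0}^JM_k\boldsymbol\phi_k:\ \phi_0,\dots,\phi_J\in\mathcal S\Big\},$$

and define $\Psi_\infty$ in the same way with $\mathcal H$ in place of $\mathcal S$. For symmetric $M_k$, $Q_n(b)$ is the squared length of the projection of $(1,\dots,1)^T$ on the vectors $(\psi(X_i)^T(Y_i-\mathbf b_i))_{i\le n}$. Hence, with $0/0=0$,

$$\frac{Q_n(b)}n=\sup_{\psi\in\Psi}\frac{\{P_n\psi^T(Y-\mathbf b)\}^2}{\|\psi^T(Y-\mathbf b)\|_n^2}. \tag{2}$$

The criterion of [6] is

$$L_n(b)=Q_n(b)+n\sum_{l=1}^d\big\{p_{\lambda_1}(\|b_l\|_2)+p_{\lambda_2}(\|b_l''\|_2)\big\},\qquad b\in\mathcal S. \tag{3}$$

The SCAD penalty $p_\lambda$ is continuous and nondecreasing. It equals $\lambda t$ for $t\le\lambda$ and $(a+1)\lambda^2/2$ for $t\ge a\lambda$, where $a>2$ is fixed.

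A *model* is a pair $\mathcal M=(A,D)$ of disjoint subsets of $\{1,\dots,d\}$, listing the nonparametric and the linear components. Let $\mathcal H_{\mathcal M}$ consist of the $b\in\mathcal H$ with $b_l$ linear for $l\in D$ and $b_l=0$ for $l\notin A\cup D$. Put $\mathcal S_{\mathcal M}=\mathcal S\cap\mathcal H_{\mathcal M}$. As in (3), all models are evaluated with the same function $Q_n$.

We call $\mathcal M$ *misspecified* if no $b\in\mathcal H_{\mathcal M}$ satisfies $E\psi^T(Y-\mathbf b)=0$ for all $\psi\in\Psi_\infty$. This covers omitted components, components wrongly taken to be linear, and invalid moment conditions.

### 2.2. Asymptotic Properties

The law of $(X,Y)$ does not depend on $n$. We use the following conditions.

**(A1)** $X$ has a continuous, strictly positive density $f$ on $[0,1]^{md}$.

**(A2)** Almost surely, $E(|Y|^4\mid X)\le C$ and the eigenvalues of $\mathrm{Var}(Y\mid X)$ are at least $c$, for constants $C,c>0$.

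**(A3)** $M_1,\dots,M_J$ are symmetric with zero diagonal, and $J\ge0$ is fixed.

**(A4)** $K\to\infty$ and $K^2\log K/n\to0$.

**(A5)** $E(Y_j\mid X)=\alpha(X_j)$ for all $j$, where $\alpha\in\mathcal H$ has $r$ times continuously differentiable components, $2\le r\le q+1$ and $q\ge2$. The component $\alpha_l$ is nonlinear for $l\le d_1$, linear and nonzero for $d_1<l\le s$, and zero for $l>s$.

Condition (A3) covers working independence, the exchangeable basis and the two-matrix AR(1) basis. Condition (A4) covers the usual choice $K\asymp n^{1/(2r+1)}$.

Let $\rho_l$ be the sum over $j$ of the marginal densities of $X_j^{(l)}$. Define

$$c_q=\inf_w\frac{(\int_{\mathbb R}w^2)^2}{\int_{\mathbb R}w^4},\qquad c_q^+=\inf_w\frac{(\int_0^\infty w^2)^2}{\int_0^\infty w^4}.$$

The infima run over compactly supported $C^{q-1}$ splines of degree $q$ with integer knots for which the denominator is nonzero. Translation shows that $c_q^+\le c_q$. Moreover,

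$$\frac1{(q+1)^2}\le c_q^+\le\frac{4q+1}{(2q+1)^2}. \tag{4}$$

The lower bound holds because a polynomial of degree $q$ on a unit interval satisfies $\sup w^2\le(q+1)^2\int w^2$. The upper bound comes from $w=(1-x)_+^q$ on $[0,\infty)$. Our results involve the constants

$$\gamma_l=\min\Big\{c_q^+\rho_l(0),\ c_q^+\rho_l(1),\ c_q\min_{x}\rho_l(x)\Big\},\qquad \gamma=\min_{l\le d}\gamma_l. \tag{5}$$

**Theorem 1.** *Suppose that (A1)–(A4) hold and that $\mathcal M=(A,D)$ is misspecified.*

*a) If $A\neq\emptyset$, then*

$$\frac Kn\inf_{b\in\mathcal S_{\mathcal M}}Q_n(b)\ \xrightarrow{P}\ \min_{l\in A}\gamma_l .$$

*Every sequence $\hat b\in\mathcal S_{\mathcal M}$ with $Q_n(\hat b)=o_p(n)$ satisfies $\|\hat b\|_2\xrightarrow{P}\infty$.*

*b) If $A=\emptyset$, there is $c>0$ such that $\inf_{\mathcal S_{\mathcal M}}Q_n\ge cn$ with probability tending to 1.*

The limit in a) does not involve the response. Under (A5), a model containing $\alpha$ has $\inf Q_n=o_p(n/K)$ by Lemma 7, so the QIF does separate correct models from incorrect ones. Among incorrect models with $A\ne\emptyset$, however, its leading term carries no information about lack of fit. A model with one irrelevant nonparametric component beats every misspecified linear model, however close the latter is to the truth.

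The mechanism is easiest to see through the reweighting form of the criterion, familiar from [14]. The value $Q_n(b)$ is the least squared change in the subjects' weights that makes the estimating equations hold. If $b$ has a tall spike, the scores are dominated by the $O(n/K)$ subjects who visit it, and it is enough to reweight those subjects. The cheapest spike is the spline of largest kurtosis, which leads to (5).

We now turn to (3). Put

$$\delta_n=(K/n)^{1/2}+K^{-r},\qquad \tau_n=\frac{a+1}2\,K\big\{(s-1)\lambda_1^2+(d_1-1)\lambda_2^2\big\}.$$

We consider nonrandom tuning parameters with

$$\max(\lambda_1,\lambda_2)\to0,\qquad \min(\lambda_1,\lambda_2)/\delta_n\to\infty. \tag{6}$$

For $K\asymp n^{1/(2r+1)}$, this is exactly the range allowed in [6]. We say that $\hat b$ *detects the model* if $\hat b_l$ is nonlinear for $l\le d_1$, linear and nonzero for $d_1<l\le s$, and zero for $l>s$.

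**Theorem 2.** *Suppose that (A1)–(A5) and (6) hold.*

*a) Let $\limsup\tau_n<\gamma$. With probability tending to 1, $L_n$ attains its infimum on $\mathcal S$ and every global minimizer $\hat b$ detects the model. Moreover, $\|\hat b-\alpha\|_2=O_p(\delta_n)$.*

*b) Let $\liminf\tau_n>\gamma$. Let $\hat b\in\mathcal S$ be any sequence with $L_n(\hat b)\le\inf_{\mathcal S}L_n+o_p(n/K)$, and let $\hat l$ maximize $\|\hat b_l^\perp\|_2$. Then*

$$P(\gamma_{\hat l}=\gamma)\to1,\qquad \|\hat b_{\hat l}^\perp\|_2\xrightarrow{P}\infty,\qquad \sum_{l\ne\hat l}\|\hat b_l^\perp\|_2\xrightarrow{P}0 .$$

*If also $\lambda_2=O(\lambda_1)$, then $\|\hat b_l\|_2=o_p(\lambda_1)$ for all $l\ne\hat l$.*

Part b) is stated for near-minimizers because the infimum need not be attained. It includes any exact minimizer. When $s\ge2$ and $\lambda_1\asymp\lambda_2\asymp\lambda$ with $d_1\ge1$, the admissible range for the global minimizer ends at $\lambda\asymp K^{-1/2}$. Beyond that point, the surviving covariate is one whose design is thinnest in the sense of (5).

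The failure is caused by fits of large norm, and excluding them repairs the procedure.

**Theorem 3.** *Suppose that (A1)–(A5) and (6) hold, and fix $R>\|\alpha\|_2$. Then $L_n$ attains its minimum on $\{b\in\mathcal S:\|b\|_2\le R\}$. With probability tending to 1, every such minimizer $\hat b$ detects the model. Moreover, $\|\hat b-\alpha\|_2=O_p(\delta_n)$.*

With probability tending to 1, the constrained minimizer lies in the interior of the ball. A consistent local minimizer therefore exists throughout (6), in agreement with [6]. Theorem 2 determines when it is also the global one.

## 3. Examples

The following examples are consequences of the theorems. They are asymptotic statements, and we make no claim about particular finite samples.

**Example 1.** Take the simulation model of [6] with independent uniform covariates, so that $m=5$, $d=10$, $s=5$ and $d_1=2$. Then $\gamma=5c_q^+$. With $a=3.7$ and $\lambda_1=\lambda_2=\lambda$, the threshold is

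$$K\lambda^2=c_q^+/2.35 .$$

For cubic splines, (4) places this number between $0.026$ and $0.113$. Let $r=2$, $K\asymp n^{1/5}$ and $\lambda=n^{-\nu}$. Condition (6) allows $0<\nu<2/5$. The global minimizer detects the model for $1/10<\nu<2/5$ and diverges for $0<\nu<1/10$.

**Example 2.** In Example 1, give the irrelevant covariate $X^{(10)}$ any continuous positive density whose value at 0 is less than 1. Then $\gamma_{10}<\gamma_l$ for all $l\ne10$. Above the threshold, the tenth component diverges and the five true components tend to zero. The procedure retains a covariate that is independent of the response.

**Example 3.** The mean assumption stated in [6] is $E(\varepsilon_{ij}\mid X_{ij})=0$, which is weaker than (A5). It is known from [15] that the difference can bias estimating equations. For the spline QIF the effect is more severe. Let $m\ge2$, let all covariates be independent and uniform, and let $\alpha$ be bounded. In (1), take

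$$\varepsilon_{ij}=\xi_{ij}+\theta\big(X^{(1)}_{i,j-1}-\tfrac12\big)1\{j\ge2\},$$

with independent standard normal $\xi_{ij}$. Then $E(\varepsilon_{ij}\mid X_{ij})=0$. Let $M_1$ be the exchangeable or AR(1) basis matrix, $\phi(x)=x^{(1)}-1/2$ and $\psi=M_1\boldsymbol\phi$. Each $\psi_j$ is centered and independent of $X_j$, so

$$E\psi^T(Y-\mathbf b)=\theta(m-1)/12\quad\text{for every } b\in\mathcal H.$$

Thus the full additive model is misspecified whenever $\theta\ne0$. By Theorem 1, the minimum of the unpenalized QIF is asymptotic to $mc_q^+n/K$, and every minimizing sequence of fits diverges. This holds for every fixed $\theta\neq0$, however small.

## 4. Concluding Remark

Under (A1)–(A4), the spline QIF of a misspecified model with a nonparametric component saturates at a level set by the design. Comparing this level with the height of the two penalties gives the exact threshold for global model detection, and a fixed norm constraint removes it.

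Our results concern the minimizer of the criterion. An iterative algorithm started at a consistent estimate may never reach the spike. We have not treated the critical case $\tau_n\to\gamma$ or nonidentity links. Time-constant covariates are excluded by (A1), and the corner matrix sometimes added to the AR(1) basis is excluded by (A3). These cases are left for further study.

## Appendix: Proofs of Theorems

Conditions (A1)–(A4) are assumed throughout. The positive constants $c,C$ do not depend on $n$ and may change between occurrences. We abbreviate "with probability tending to 1" as w.h.p.

By (A1), the norms $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent for functions of $X$. Also $\|\mathbf b\|^2\asymp\|b\|_2^2=\mu^2+\sum_l\|b_l\|_2^2$. For $u\in S$ regarded as a function of the $l$th covariate, $\|\mathbf u\|^2=\int\rho_lu^2$. We write $\Pi_l\xi$ for the $u\in S$ that minimizes $\|\xi-\mathbf u\|$. When $q\ge2$, Taylor's formula gives

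$$\|b_l^\perp\|_2\le\min(\|b_l\|_2,\|b_l''\|_2). \tag{7}$$

We use four standard facts.

**(F1)** ([16], Chapter XII.) The uniform distance from a continuous function to $S$ is at most $C$ times its modulus of continuity at $1/K$. For a $C^r$ function with $r\le q+1$, it is $O(K^{-r})$.

**(F2)** ([17].) A symmetric matrix of fixed bandwidth with eigenvalues in $[c,C]$ has an inverse with entries bounded by $C'\vartheta^{|i-i'|}$. The constants $C'$ and $\vartheta<1$ do not depend on the size of the matrix.

**(F3)** (Matrix Chernoff bound, [18], Theorem 1.1.) Let $\mathcal T$ be a nonrandom $N$-dimensional space of functions of $(X,Y)$ on which $\sup|T|\le B\|T\|$. For $0<t<1$,

$$P\Big(\sup_{T\in\mathcal T}\big|\|T\|_n^2/\|T\|^2-1\big|>t\Big)\le2N\exp\{-nt^2/(3B^2)\}.$$

**(F4)** Let $\mathcal T$ be a nonrandom $N$-dimensional space of square-integrable functions, and let $\omega$ be a nonrandom function with $|\omega|\le C$. Then $\sup_{T\in\mathcal T}|(P_n-E)\omega T|/\|T\|=O_p(\sqrt{N/n})$. This follows by summing variances over an orthonormal basis.

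Lemmas 1 and 3 are versions of familiar properties of spline regression; compare [19].

**Lemma 1.** *a) $\|\Pi_l\xi\|_\infty\le C\max_j\operatorname{ess\,sup}|E(\xi_j\mid X_j^{(l)})|$.*

*b) If $v\in S$ and $\int\rho_l(v-w)u=0$ for all $u\in S$, then $\|v\|_1\le C\|w\|_1$.*

**Proof.** Extend the uniform knots beyond $[0,1]$, and let $B_1,\dots,B_{K+q}$ be the B-splines that meet $(0,1)$. On each knot interval, those that do not vanish form a fixed polynomial basis after rescaling. Hence

$$\Big\|\sum_i\beta_iB_i\Big\|_t^t\asymp K^{-1}\sum_i|\beta_i|^t,\qquad t=1,2,4. \tag{8}$$

By (8) and (F2), the inverse of $\Gamma=(K\int_0^1\rho_lB_iB_{i'})$ is bounded on $\ell_1$ and on $\ell_\infty$. The coefficient vector of $\Pi_l\xi$ is $\Gamma^{-1}\big(K\sum_jE[B_i(X_j^{(l)})\xi_j]\big)_i$, and that of $v$ is $\Gamma^{-1}(K\int\rho_lwB_i)_i$. Both claims follow from $B_i\ge0$, $\sum_iB_i=1$ and $\int B_i\le1/K$. □

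**Lemma 2.** *Let $\kappa_l=\min_{u\in S\setminus\{0\}}(\int\rho_lu^2)^2/\int\rho_lu^4$. Then $K\kappa_l\to\gamma_l$.*

**Proof.** Take $u(x)=w(Kx-i_K)$, where $w$ is a fixed compactly supported spline and the integers $i_K$ satisfy $i_K/K\to x_0\in(0,1)$. Then $K$ times the ratio tends to $\rho_l(x_0)(\int w^2)^2/\int w^4$. The choices $u(x)=w(Kx)$ and $u(x)=w(K-Kx)$ give the corresponding half-line limits. Thus $\limsup K\kappa_l\le\gamma_l$.

For the converse, fix an integer $N\ge2$ and let $u=\sum\beta_iB_i$. By averaging, there is a residue $t$ such that the indices with $\lfloor i/q\rfloor\equiv t\pmod N$ carry at most a fraction $2/N$ of each of $\sum\beta_i^2$ and $\sum\beta_i^4$. Deleting these coefficients gives a spline $\tilde u$. By (8), its weighted $L^2$ and $L^4$ norms are within a factor $1+O(N^{-1/4})$ of those of $u$.

Each deleted run has length $q$, so $\tilde u$ is a sum of pieces $u_k$ with nonoverlapping supports of length at most $Nq/K$. Each piece is a rescaled spline on the line, or on a half-line at one endpoint. By uniform continuity of $\rho_l$,

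$$K\Big(\int\rho_lu_k^2\Big)^2\ge(\gamma_l-o(1))\int\rho_lu_k^4,$$

uniformly in $u$ and $k$. Summing over $k$ gives the same inequality for $\tilde u$. Let $K\to\infty$ and then $N\to\infty$. □

Let $\mathcal W$ be the span of the functions that depend on at most two of the $md$ coordinates and are polynomials of degree at most $2q$ in each variable on each cell of the knot grid. It contains $\psi_j$ and $\psi^T\psi'$ for all $\psi,\psi'\in\Psi$. We have $\dim\Psi\le CK$ and $\dim\mathcal W\le CK^2$.

**Lemma 3.** *The following hold uniformly in $\psi,\psi'\in\Psi$ and $T\in\mathcal W$.*

*a) $\sup|\psi|\le C\sqrt K\|\psi\|$ and $\sup|T|\le CK\|T\|$.*

*b) $\|T\|_n=(1+o_p(1))\|T\|$ and $|(P_n-E)\psi^T\psi'|\le o_p(1)\|\psi\|\|\psi'\|$.*

*c) Let $e=Y-\mathbf b_n$, where $b_n\in\mathcal S$ is nonrandom and uniformly bounded, possibly zero. Then $|(P_n-E)\psi^Te|\le O_p(\sqrt{K/n})\|\psi\|$, and w.h.p. $c\|\psi\|\le\|\psi^Te\|_n\le C\|\psi\|$.*

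**Proof.** Take the orthogonal ANOVA decomposition of $T$ under Lebesgue measure. Each term is a piecewise polynomial in $k\le2$ variables, so its supremum is at most $CK^{k/2}$ times its $L^2$ norm. For $\psi_j$ only $k\le1$ occurs. This proves a). Part b) follows from (F3), (A4) and polarization.

For c), (A2) gives $\|\psi^Te\|\asymp\|\psi\|$, so (F4) gives the first claim. Let $\xi$ be the vector of the $\psi^Te$ as $\psi$ runs over an orthonormal basis of $\Psi$. By a), $|\xi|\le C\sqrt K|e|$. The expected squared Frobenius norm of $(P_n-E)\xi\xi^T$ is therefore at most $CK^2/n\to0$. This proves the second claim. □

The next lemma constructs the spike. It makes no assumption on the form of $E(Y\mid X)$.

**Lemma 4.** *For each $l$ there is a nonrandom $b^{[l]}\in\mathcal S$, depending only on the $l$th covariate, such that $Q_n(b^{[l]})\le(\gamma_l+o_p(1))n/K$.*

**Proof.** Write $\rho=\rho_l$, $\kappa=\kappa_l\asymp1/K$ and $x_j=x_j^{(l)}$.

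*Step 1: the extremal spline.* Let $v\in S$ attain $\kappa$, normalized so that $\int\rho v^2=1$. Then $\int\rho v^4=1/\kappa$, and the Lagrange condition is

$$\int\rho\,v(1-\kappa v^2)u=0\qquad\text{for all }u\in S. \tag{9}$$

We have $\|v\|_2\asymp1$, $\|v\|_\infty\le C\sqrt K$ and $\|v\|_4^2\le C\sqrt K$. By (9) and Lemma 1b),

$$\|v\|_1\le C\kappa\|v^3\|_1\le C\kappa\|v\|_\infty\le CK^{-1/2}. \tag{10}$$

Put $h=\kappa|\mathbf v|^2\in\mathcal W$. Then $0\le h\le C$ and $\|h\|^2=\kappa+O(\kappa^2)$.

*Step 2: the spike dominates the other instruments.* By (A3), every $\psi\in\Psi$ can be written as $\psi_j=u(x_j)+z_j$. Here $u\in S$ is the same for all $j$, and $z_j$ does not depend on $x_j$. Moving a constant into $u$, we may assume $\sum_j\int z_j=0$. Then $\|\psi\|_2^2=m\|u\|_2^2+\|z\|_2^2$. We claim that, for large $K$,

$$\|uv\|_2+\|z\|_2\le C\|\psi^T\mathbf v\|. \tag{11}$$

Expand $\|\psi^T\mathbf v\|_2^2$. The diagonal terms sum to $m\|uv\|_2^2+\|v\|_2^2\|z\|_2^2$. For $j\ne k$, symmetry of the basis matrices gives

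$$z_j=\chi(x_k)+y,\qquad z_k=\chi(x_j)+y',$$

with the same centered function $\chi$, where $y,y'$ depend on neither $x_j$ nor $x_k$. By orthogonality, $\|\chi\|_2$, $\|y\|_2$ and $\|y'\|_2$ are at most $\|z\|_2$. Put $U=\int uv$, $V=\int\chi v$ and $\bar v=\int v$. Then

$$\iint\psi_jv(x_j)\psi_kv(x_k)\,dx_jdx_k=U^2+V^2+\bar v\Big\{2\int u\chi v+(y+y')(U+V)+yy'\bar v\Big\}.$$

Integrate over the remaining coordinates. By (10), the result is at least $-CK^{-1/2}(\|uv\|_2^2+\|z\|_2^2)$. This proves (11).

*Step 3: the weights $1-h$ almost solve the estimating equations.* Let $b^0=\Pi_lY$, which is uniformly bounded by Lemma 1a). Put

$$b^{[l]}=b^0+Kv,\qquad e=Y-\mathbf b^0,\qquad T=\psi^T(Y-\mathbf b^{[l]})=\psi^Te-K\psi^T\mathbf v .$$

By (A2), $\|T\|\ge c\|\psi\|$ and $\|\psi^Te\|\le C\|\psi\|$. With (11), this gives

$$\|\psi\|+\|u\|_2+K\|\psi^T\mathbf v\|+K\|uv\|_2+K\|z\|_2\le C\|T\|. \tag{12}$$

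We bound the three terms of

$$E(1-h)T=E\psi^Te-Eh\psi^Te-K\,E(1-h)\psi^T\mathbf v .$$

Since $E\mathbf u^Te=0$, the first is at most $C\|z\|_2$ in absolute value. Since $E(|e|\mid X)\le C$, the second is at most

$$CEh|\psi|\le C\|z\|_2+C\kappa\Big(\int v^2|u|+\|u\|_1\Big)\le C\|z\|_2+C\kappa(\|uv\|_2+\|u\|_2).$$

By (12), both are $O(K^{-1})\|T\|$. For the third, write $v_j=v(X_j^{(l)})$ and

$$E(1-h)\psi^T\mathbf v=\int\rho\,v(1-\kappa v^2)(u+\zeta)-\kappa\sum_{j\ne k}E\psi_jv_jv_k^2. \tag{13}$$

Here $\rho(x)\zeta(x)=\sum_j\int z_jf$, where the $j$th integral is over all coordinates except $x_j=x$.

The function $z_j$ does not depend on $x_j$, and $f$ is uniformly continuous. Hence the modulus of continuity of $\zeta$ at $1/K$ is at most $\eta_K\|z\|_2$, where $\eta_K\to0$ depends only on $f$. By (9), (F1) and (10), the integral in (13) is at most $C\eta_KK^{-1/2}\|z\|_2$ in absolute value. Also,

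$$|E\psi_jv_jv_k^2|\le C\|uv\|_1+C\|v\|_1\|z_j\|_2\|v\|_4^2\le C(\|uv\|_2+\|z\|_2).$$

Combining these bounds with (12) gives

$$|E(1-h)T|\le o(K^{-1/2})\|T\|\qquad\text{uniformly in }\psi\in\Psi. \tag{14}$$

*Step 4: passage to the sample.* With $t=E(T\mid X)$, (A2) gives $E(T^2\mid X)\ge c|\psi|^2+t^2$ and $E(T^4\mid X)\le C(|\psi|^4+t^4)$. By the Cauchy–Schwarz and Markov inequalities,

$$E[T^21\{|Y|>t_0\}]\le Ct_0^{-2}\|T\|^2 .$$

Fix $t_0$ so large that $T'=T1\{|Y|\le t_0\}$ satisfies $\|T'\|\ge\|T\|/2$. Lemma 3a) and (12) give

$$\sup|T'|\le C\sqrt K\|\psi\|+CK^2\|\psi^T\mathbf v\|\le CK\|T'\|.$$

Applying (F3) to the space of the $T'$, we get $\|T\|_n\ge\|T'\|_n\ge\|T\|/4$ for all $\psi$, w.h.p.

Now write $P_nT=P_nhT+(P_n-E)(1-h)T+E(1-h)T$. By (F4), (14) and Lemma 3b),

$$\sup_\psi\frac{|P_nT|}{\|T\|_n}\le\|h\|_n+O_p(\sqrt{K/n})+o(K^{-1/2})=\sqrt\kappa\,(1+o_p(1)).$$

The last step uses $K^2=o(n)$. The lemma follows from (2) and Lemma 2. □

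The next two lemmas show that a misspecified model can do no better.

**Lemma 5.** *There is $c_0>0$ with the following property. For each $\epsilon\in(0,1)$ there is $R$ such that, w.h.p., every $b\in\mathcal S$ with $\|b\|_2\ge R$ satisfies at least one of:*

*(i) $Q_n(b)\ge c_0n$;*

*(ii) for some $l$, $\|b_l^\perp\|_2\ge c_0\|b\|_2$ and $Q_n(b)\ge(1-\epsilon)\gamma_ln/K$.*

**Proof.** Put $w_l=\Pi_l\mathbf b$. Absorbing $\mu$ into the first component for the moment, we have

$$\|\mathbf b\|^2=\sum_lE\mathbf b_l^T\mathbf w_l\le C\|\mathbf b\|\max_l\|\mathbf w_l\|.$$

Fix a maximizing $l$ and write $w=w_l$, so that $\|\mathbf w\|\asymp\|b\|_2$. Let $y=b-b_l$, which does not depend on the $l$th covariate. Then $w-b_l=\Pi_l\mathbf y$, and (A1) and Lemma 1a) give

$$\|w-b_l\|_\infty\le C\|b\|_2. \tag{15}$$

CASE 1: $\|\mathbf b_l^\perp\|\le\|\mathbf w\|/2$. Take $u=w-b_l^\perp\in S$. The linear part of $b_l$ is bounded by $C\|b\|_2$, so (15) gives $\|u\|_\infty\le C\|b\|_2$. Also $E\mathbf u^T\mathbf b=E\mathbf u^T\mathbf w\ge\|\mathbf w\|^2/2$. By Lemma 3, w.h.p. and uniformly in such $b$,

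$$|P_n\mathbf u^T(Y-\mathbf b)|\ge c\|b\|_2^2-C\|b\|_2,\qquad \|\mathbf u^T(Y-\mathbf b)\|_n\le C(\|b\|_2^2+\|b\|_2).$$

For large $R$, (2) with $\psi=\mathbf u$ gives (i).

CASE 2: $\|\mathbf b_l^\perp\|>\|\mathbf w\|/2$. Then $\|b_l^\perp\|_2\ge c\|b\|_2$. We have $E\mathbf w^T\mathbf b=\|\mathbf w\|^2$ and

$$\mathbf w^T\mathbf b=|\mathbf w|^2+\mathbf w^T\mathbf y-\mathbf w^T(\mathbf w-\mathbf b_l).$$

The second term is a sum of products of functions of disjoint coordinates, so its norm is at most $C\|w\|_2\|y\|_2\le C\|\mathbf w\|^2$. By (15), the third obeys the same bound. For the first,

$$E|\mathbf w|^4\le\int\rho_lw^4+C\|\mathbf w\|^4\le(\kappa_l^{-1}+C)\|\mathbf w\|^4 .$$

Hence $\|\mathbf w^T\mathbf b\|\le(\kappa_l^{-1/2}+C)\|\mathbf w\|^2$. Take $\psi=\mathbf w$ in (2). By Lemma 3, uniformly in such $b$,

$$\Big(\frac{Q_n(b)}n\Big)^{1/2}\ge\frac{1-o_p(1)-C/R}{(1+o_p(1))(\kappa_l^{-1/2}+C)+C/R}.$$

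For large $R$, Lemma 2 gives (ii). □

**Lemma 6.** *Let $\mathcal M$ be misspecified. There is $\epsilon_0>0$ such that, for every $R$, there is $c_R>0$ with the following property. W.h.p., $Q_n(b)\ge c_Rn$ for all $b\in\mathcal S$ with $\|b\|_2\le R$ whose $L^2$ distance from $\mathcal H_{\mathcal M}$ is at most $\epsilon_0$.*

**Proof.** The space $\{\mathbf b:b\in\mathcal H_{\mathcal M}\}$ is closed in the norm $\|\cdot\|$ and is contained in $\Psi_\infty$. Let $\mathbf b^\dagger$ be the projection of $Y$ on it. By misspecification, some $\psi^0\in\Psi_\infty$ has $E(\psi^0)^T(Y-\mathbf b^\dagger)=1$. Subtract from $\psi^0$ its projection on the same space. This gives $\psi^1\in\Psi_\infty$ with

$$E(\psi^1)^T(Y-\mathbf b)=1\qquad\text{for all }b\in\mathcal H_{\mathcal M}.$$

Choose $\epsilon_0$ so that the left side is at least $3/4$ within distance $\epsilon_0$ of $\mathcal H_{\mathcal M}$.

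Given $R$, approximate the univariate functions that define $\psi^1$ by continuous functions in $L^2$, and then apply (F1). This yields nonrandom $\psi_n\in\Psi$, bounded uniformly in $n$, such that $E\psi_n^T(Y-\mathbf b)\ge1/2$ for all $b$ in the statement and all large $n$. By Lemma 3, w.h.p. and uniformly in these $b$, we have $P_n\psi_n^T(Y-\mathbf b)\ge1/4$, and $\|\psi_n^T(Y-\mathbf b)\|_n$ is bounded by a constant depending on $R$. Apply (2). □

**Proof of Theorem 1.** For $l\in A$ we have $b^{[l]}\in\mathcal S_{\mathcal M}$, so Lemma 4 gives the upper bound in a).

For the lower bounds, fix $\epsilon$ and take $R$ from Lemma 5. Lemma 6 covers $\|b\|_2\le R$, and Lemma 5 covers the rest. For $b\in\mathcal S_{\mathcal M}$, alternative (ii) can hold only with $l\in A$, because $b_l^\perp=0$ otherwise. This proves b) and, since $\epsilon$ is arbitrary, the limit in a). The divergence follows from Lemma 6, since $R$ there is arbitrary. □

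From now on assume (A5) as well. Note that $K\delta_n^2\to0$. By (F1), there is a nonrandom $b^*\in\mathcal S$ with $\|b^*-\alpha\|_\infty\le CK^{-r}$ and $b_l^*=\alpha_l$ for $l>d_1$.

**Lemma 7.** *a) $Q_n(b^*)=O_p(n\delta_n^2)$.*

*b) If $Q_n(\hat b)=O_p(n\delta_n^2)$, then $\|\hat b-b^*\|_2=O_p(\delta_n)$.*

*c) If $\hat b,\tilde b\in\mathcal S$ are both within $O_p(\delta_n)$ of $b^*$ in $L^2$, then $|Q_n(\hat b)-Q_n(\tilde b)|\le O_p(n\delta_n)\|\hat b-\tilde b\|_2$.*

**Proof.** Put $e=Y-\mathbf b^*$. By Lemma 3 and (A5), w.h.p. and uniformly over $\|\psi\|=1$ and $\Delta\in\mathcal S$,

$$|P_n\psi^Te|\le O_p(\delta_n),\quad c\le\|\psi^Te\|_n\le C,\quad |P_n\psi^T\boldsymbol\Delta|\le C\|\Delta\|_2,\quad \|\psi^T\boldsymbol\Delta\|_n\le C\sqrt K\|\Delta\|_2 .$$

Part a) follows from (2). For b), let $\Delta=\hat b-b^*$ and take $\psi=\boldsymbol\Delta/\|\boldsymbol\Delta\|$ in (2). This gives

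$$c\|\Delta\|_2-O_p(\delta_n)\le C\{Q_n(\hat b)/n\}^{1/2}\big(1+\sqrt K\|\Delta\|_2\big).$$

Since $\sqrt K\delta_n\to0$, b) follows.

For c), consider the ratio $P_n\psi^T(Y-\mathbf b)/\|\psi^T(Y-\mathbf b)\|_n$ at $b=\hat b$ and $b=\tilde b$. The numerators are $O_p(\delta_n)$ and differ by at most $C\|\hat b-\tilde b\|_2$. The denominators are at least $c/2$ w.h.p. and differ by at most $C\sqrt K\|\hat b-\tilde b\|_2$. Thus the ratios are $O_p(\delta_n)$ and differ by $O_p(1)\|\hat b-\tilde b\|_2$, uniformly in $\psi$. Square them and take suprema. □

We prove Theorem 3 before Theorem 2, which uses it. Put

$$\pi_0=\tfrac{a+1}2(s\lambda_1^2+d_1\lambda_2^2),\qquad \pi_1=\tfrac{a+1}2(\lambda_1^2+\lambda_2^2),$$

so that $\tau_n=K(\pi_0-\pi_1)$. By Lemma 7a),

$$L_n(b^*)\le Q_n(b^*)+n\pi_0=n\pi_0+O_p(n\delta_n^2)=o_p(n). \tag{16}$$

Call $b$ *complete* if $\|b_l\|_2\ge a\lambda_1$ for all $l\le s$ and $\|b_l''\|_2\ge a\lambda_2$ for all $l\le d_1$. For complete $b$,

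$$L_n(b)=Q_n(b)+n\pi_0+n\pi^\circ(b),\qquad \pi^\circ(b)=\sum_{l>s}p_{\lambda_1}(\|b_l\|_2)+\sum_{l>d_1}p_{\lambda_2}(\|b_l''\|_2). \tag{17}$$

By (7), an incomplete $b$ lies within $a\max(\lambda_1,\lambda_2)$ of $\mathcal H_{\mathcal M}$ for some $\mathcal M$ with $\alpha\notin\mathcal H_{\mathcal M}$. Every such model is misspecified, as one sees by taking $\psi=\boldsymbol\alpha-\mathbf b'$ for $b'\in\mathcal H_{\mathcal M}$. There are finitely many models, so Lemma 6 shows that for every $R$, w.h.p.,

$$L_n(b)\ge c_Rn\quad\text{for all incomplete $b$ with }\|b\|_2\le R. \tag{18}$$

**Proof of Theorem 3.** By (2), $Q_n(b)/n$ is the supremum over $\psi$ of the continuous functions $2P_n\psi^T(Y-\mathbf b)-\|\psi^T(Y-\mathbf b)\|_n^2$. Hence $L_n$ is lower semicontinuous and attains its minimum on the ball.

For large $n$ the ball contains $b^*$. By (16) and (18), w.h.p. every minimizer $\hat b$ is complete. Then (16) and (17) give

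$$Q_n(\hat b)+n\pi^\circ(\hat b)\le Q_n(b^*)=O_p(n\delta_n^2).$$

Lemma 7b) yields the rate. Moreover $\pi^\circ(\hat b)=o_p(\min(\lambda_1,\lambda_2)^2)$ by (6). So w.h.p. every term of $\pi^\circ(\hat b)$ lies in the linear part of its penalty.

Form $\tilde b$ from $\hat b$ by replacing $\hat b_l$ with $\hat b_l-\hat b_l^\perp$ for $d_1<l\le s$, and with 0 for $l>s$. This is an orthogonal projection that fixes $b^*$. Hence $\tilde b$ lies in the ball and is within $O_p(\delta_n)$ of $b^*$. Its total penalty is at most $n\pi_0$. By (7), $\pi^\circ(\hat b)\ge\min(\lambda_1,\lambda_2)\|\hat b-\tilde b\|_2$. Lemma 7c) now gives

$$0\ge L_n(\hat b)-L_n(\tilde b)\ge n\{\min(\lambda_1,\lambda_2)-O_p(\delta_n)\}\|\hat b-\tilde b\|_2 .$$

By (6), $\hat b=\tilde b$ w.h.p. Together with completeness, this shows that $\hat b$ detects the model. All the bounds used are uniform over the set of minimizers. □

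**Proof of Theorem 2.** If $\|b\|_2\ge R$ and alternative (ii) of Lemma 5 holds with index $l$, then by (7) both penalties of component $l$ take their maximal values for large $n$. Therefore

$$L_n(b)\ge(1-\epsilon)\gamma_l\frac nK+n\pi_1+n\sum_{k\ne l}\big\{p_{\lambda_1}(\|b_k\|_2)+p_{\lambda_2}(\|b_k''\|_2)\big\}. \tag{19}$$

a) Choose $\epsilon$ with $\limsup\tau_n<(1-\epsilon)\gamma$, and take $R>\|\alpha\|_2$ large enough for Lemma 5. W.h.p., every $b$ with $\|b\|_2\ge R$ satisfies

$$L_n(b)\ge\min\{c_0n,\ n\pi_1+(1-\epsilon)\gamma n/K\}.$$

By (16), $L_n(b^*)$ is $o_p(n)$ and is at most $n\pi_1+(\tau_n+o_p(1))n/K$. So w.h.p. $L_n(b^*)$ is strictly smaller than the displayed bound. The global minimizers then coincide with the minimizers over the ball, and Theorem 3 applies.

b) Apply Lemma 4 to an index attaining $\gamma$. The penalty of $b^{[l]}$ is at most $n\pi_1$, so

$$L_n(\hat b)\le n\pi_1+(\gamma+o_p(1))\,n/K. \tag{20}$$

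The right side is $o_p(n)$, and w.h.p. it is less than $n\pi_0$. By (17), $\hat b$ is incomplete w.h.p. By (18), $\|\hat b\|_2\xrightarrow{P}\infty$.

Fix a small $\epsilon>0$. Alternative (i) of Lemma 5 is incompatible with (20), so w.h.p. (ii) holds for some $l$. Comparing (19) with (20) gives

$$(1-\epsilon)\gamma_l+K\sum_{k\ne l}\big\{p_{\lambda_1}(\|\hat b_k\|_2)+p_{\lambda_2}(\|\hat b_k''\|_2)\big\}\le\gamma+o_p(1). \tag{21}$$

For $\epsilon$ small enough, this forces $\gamma_l=\gamma$ w.h.p. The second term in (21) is then at most $\epsilon\gamma+o_p(1)$.

Let $\lambda=\max(\lambda_1,\lambda_2)$. Since $\liminf\tau_n>0$, we have $K\lambda^2\ge c$. Now use $p_\lambda(t)\ge\lambda\min(t,\lambda)$ and (7). For small $\epsilon$, (21) gives $\|\hat b_k^\perp\|_2\le\lambda$ for all $k\ne l$, w.h.p. On the other hand, $\|\hat b_l^\perp\|_2\ge c_0\|\hat b\|_2\xrightarrow{P}\infty$. Hence $l=\hat l$ w.h.p., and the three limits follow.

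Finally, if $\lambda_2=O(\lambda_1)$, then $K\lambda_1^2\ge c$. In that case (21) gives $\min(\|\hat b_k\|_2/\lambda_1,1)\le C\epsilon+o_p(1)$ for $k\ne\hat l$. Since $\epsilon$ is arbitrary, $\|\hat b_k\|_2=o_p(\lambda_1)$. □
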